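\documentclass[11pt, reqno]{amsart}
\usepackage{amsfonts, amsmath, amssymb, amsthm, mathrsfs}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}^1}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bc}{\mathbf{c}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\numberwithin{equation}{section}

\title[Average distance minimizers with an atom]{On the shapes and endpoint masses of average distance minimizers with an atom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The structure theory of the average distance problem rests on the existence of an atom: a point of the optimal network which serves a positive amount of mass. O'Brien recently proved that atoms exist in every dimension, and deduced that minimizers are finite trees with triple junctions. In this paper, we ask exactly what an atom forces. We prove that a continuum in $\R^d$ is a minimizer with an atom for some absolutely continuous measure if and only if it is a finite tree of finite total curvature which satisfies a logarithmically weakened Dini condition on its angles. The same sets are exactly the minimizers of the soft-penalty problem. We also find the sharp bound on the ratio of the masses served by two endpoints. It is $2\pi/3$ in the plane, and of order $\sqrt d$ in general.
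\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

We consider the average distance problem of Buttazzo, Oudet, and Stepanov \cite{BOS}, with its original cost. Fix $d\geq 2$, and let $\mathcal S$ be the family of nonempty, compact, connected subsets of $\R^d$ with finite $\HH$-measure. For a compactly supported probability measure $\mu$, let
\[
\mathscr J^\mu(\Sigma):=\int_{\R^d}\dist(x,\Sigma)\,d\mu(x).
\]
A \textit{hard-constraint minimizer} minimizes $\mathscr J^\mu$ over $\{\Sigma\in\mathcal S \mid \HH(\Sigma)\leq\ell\}$, for a given $\ell>0$. A \textit{soft-penalty minimizer} minimizes $\mathscr J^\mu+\lambda\HH$ over $\mathcal S$, for a given $\lambda>0$. Both exist by the theorems of Blaschke and Go\l\k{a}b. A point $\sigma\in\Sigma$ is an \textit{atom} if
\[
\mu(\{x \mid \dist(x,\Sigma)=|x-\sigma|\})>0.
\]

\subsection{Motivation and history}

An atom allows extra length to be exchanged for a proportional decrease in $\mathscr J^\mu$. Buttazzo and Stepanov \cite{BS} used this to show that planar minimizers are finite trees with triple junctions. In higher dimensions, Paolini and Stepanov \cite{PS} excluded loops, and Stepanov \cite{St} obtained the rest of the description assuming that an atom exists. O'Brien, Kobayashi, and Kim \cite{OKK} produced atoms for certain power costs. O'Brien \cite[Theorem 4.9]{OB} then did so for the original cost, whenever $\mu(B_\epsilon(x))=o(\epsilon)$ for every $x$. The same paper shows that having an atom is equivalent to having a nontrivial barycentre field, and that the masses of any two endpoints agree up to a factor $4d^{3/2}$ \cite[Corollary 4.8 and Lemma 4.13]{OB}.

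Some geometric restrictions are also known. Lu and Slep\v cev \cite{LS} proved that soft-penalty minimizers are finite trees of finite total curvature. For bounded densities in the plane, Santambrogio and Tilli \cite{ST} classified the blow-ups of minimizers and proved $C^{1,1}$ regularity near triple junctions.

In the converse direction there are families of examples. Tilli \cite{Ti} showed that a short planar $C^{1,1}$ arc is optimal for the uniform measure on a tube around it. Basok, Cherkashin, and Teplitskaya \cite{BCT} posed the inverse problem for uniform measures on open sets, and extended Tilli's result to all simple $C^{1,1}$ arcs in $\R^d$. Slep\v cev \cite{Sl} constructed a minimizer with a corner, and Lu \cite{Lu} constructed one whose set of corners is not closed.

Once an atom is available, the structure theory makes almost no further use of $\mu$. This suggests the following question: \textit{what exactly does one atom force, both on the shape of a minimizer and on the masses of its endpoints?} We answer both parts.

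\subsection{Main results and outline}

A \textit{finite tree} is a connected union of finitely many arcs, meeting only at their ends and containing no loop. It has \textit{finite total curvature} if the arclength parameterization of each arc has a derivative of bounded variation. Suppose that $\gamma_1,\gamma_2$ are arcs in such a tree, parameterized by arclength, which meet only at $\gamma_1(0)=\gamma_2(0)$. Their \textit{angle deficit} is
\[
\theta(t):=\big(|\gamma_1'(t)+\gamma_2'(t)|-1\big)_+\in[0,1].
\]
It is comparable to the amount by which the angle between the two tangents falls short of $120^\circ$. Let $\Psi(s):=s/(1+\log(1/s))$ for $s\in(0,1]$, and $\Psi(0):=0$.

\begin{definition}[Admissible tree]\label{def:admissible}
A finite tree of finite total curvature is \textit{admissible} if every such pair of arcs satisfies
\begin{equation}\label{eq:dini}
\int_0\Psi(\theta(t))\,\frac{dt}{t}<\infty .
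\end{equation}
\end{definition}

Condition \eqref{eq:dini} forces all angles to be at least $120^\circ$. So every branching point is a triple junction whose unit tangents sum to zero. Beyond this, \eqref{eq:dini} only concerns the finitely many points where an angle equals $120^\circ$.

\begin{theorem}[Complete geometric description]\label{thm:main}
Let $\Sigma\in\mathcal S$ contain more than one point. The following are equivalent:
\begin{enumerate}
\item $\Sigma$ is a hard-constraint minimizer with an atom, for some $\ell$ and some $\mu$ with $\mu(\Sigma)=0$;
\item $\Sigma$ is a soft-penalty minimizer, for some $\lambda$ and some $\mu$;
\item $\Sigma$ is an admissible tree;
\item there are $\lambda>0$ and an absolutely continuous $\mu$ for which $\Sigma$ is the unique soft-penalty minimizer, $\Sigma$ is the unique hard-constraint minimizer with $\ell=\HH(\Sigma)$, and every endpoint of $\Sigma$ is an atom.
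\end{enumerate}
\end{theorem}

In particular, every simple arc of finite total curvature whose angles exceed $120^\circ$ is a minimizer. Its corners may be dense, and its curvature may be a Cantor measure. On the other hand, finite total curvature and $120^\circ$ junctions are \textit{not} sufficient. Take a small planar tripod with two straight legs, in the directions with arguments $0$ and $-2\pi/3$, and a third leg whose tangent has argument
\[
\frac{2\pi}{3}-\frac{1}{\log(1/t)\,(\log\log(1/t))^{a}} .
\]
For every real $a$, its legs are $C^1$ up to the junction, have finite total curvature, and meet at $120^\circ$. It satisfies (1)--(4) precisely when $a>0$. The usual Dini condition would require $a>1$.

For a fixed measure, the relationship between the two problems is delicate; see \cite[Remark 3.6]{OB}. Theorem \ref{thm:main} shows that, given an atom, they produce the same shapes.

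We now turn to the masses. Let $\pi$ be a Borel closest-point projection onto $\Sigma$, and let $\nu=\pi_\#\mu$. At an atom $w$, the \textit{barycentre field} $\mathcal B$ is given by
\[
\mathcal B(w)\,\nu\{w\}=\int_{\pi^{-1}\{w\}}\frac{x-w}{|x-w|}\,d\mu(x).
\]
For a hard-constraint minimizer with $\mu(\Sigma)=0$, the projection is unique $\mu$-a.e.\ \cite[Corollary 2.17]{OB}. Fix a unit vector $e$, and let $K_d$ be the supremum of $\E|X|$ over all bounded random vectors $X$ in $\R^d$ such that
\begin{equation}\label{eq:Kd}
X\cdot e\geq0,\qquad \E X=e,\qquad \E(u\cdot X)_+\leq1\ \text{ for every unit vector }u.
\end{equation}

\begin{theorem}[Sharp comparison of endpoints]\label{thm:atoms}
We have $K_2=2\pi/3$ and $\sqrt d\leq K_d\leq\sqrt{2\pi d}$. Moreover:
\begin{enumerate}
\item In the situation of Theorem \ref{thm:main}(1), the number $\lambda:=|\mathcal B(w)|\nu\{w\}$ is positive and is the same for all endpoints $w$, and
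\[
\lambda\leq\nu\{w\}\leq K_d\lambda .
\]
\item Let $\Sigma$ be admissible, and assign to each endpoint $w$ a number $a_w\in(1,K_d)$. Then $\mu$ and $\lambda$ in Theorem \ref{thm:main}(4) can be chosen so that $|\mathcal B(w)|\nu\{w\}=\lambda$ and $\nu\{w\}=a_w\lambda$ for every endpoint $w$.
\end{enumerate}
\end{theorem}

So $K_d$ is the optimal replacement for the constant $4d^{3/2}$ of \cite{OB}.

The densities we construct are in general unbounded, and need not satisfy $\mu(B_\epsilon(x))=o(\epsilon)$. By \cite{ST}, bounded densities would not suffice. We do not characterize the minimizers for bounded densities, and we make no claim about hard-constraint minimizers without atoms.

In Section \ref{sec:pinned}, we prove that admissibility is necessary. In Section \ref{sec:edge}, we build two measures along a nearly straight arc: one balances its curvature, and the other holds it in place. In Section \ref{sec:realize}, we assemble these measures and prove Theorem \ref{thm:main}. Finally, Section \ref{sec:mass} proves Theorem \ref{thm:atoms}.

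\subsection{Notation}

We absorb the penalty into the measure. For a finite, nonzero, compactly supported $\mu$, write $\mathscr E^\mu:=\mathscr J^\mu+\HH$. Minimizing $\mathscr E^\mu$ is the soft-penalty problem for $\mu/\mu(\R^d)$ with $\lambda=1/\mu(\R^d)$.

Arcs are parameterized by arclength, and tangents of bounded variation are taken right-continuous. We identify a path with its image when taking distances. We write $a_\pm=\max\{\pm a,0\}$. All choices which depend on a parameter are made measurably. The positive constants $c,C$ may change from line to line.

We use Go\l\k{a}b's theorem in its local form: if continua $\Gamma_n$ of bounded length converge to $\Gamma$ in the Hausdorff distance, then every weak limit of $\HH\llcorner\Gamma_n$ dominates $\HH\llcorner\Gamma$. See the proof of \cite[Theorem 4.4.17]{AT}.

\section{Pinned sets}\label{sec:pinned}

In this section, we prove that each of (1) and (2) in Theorem \ref{thm:main} implies (3). Throughout, $\Sigma\in\mathcal S$ contains more than one point.

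\subsection{From atoms to pinning}

Both hypotheses will be used only through the following property.

\begin{definition}[Pinned set]
A finite measure $\nu$ on $\Sigma$ \textit{pins} $\Sigma$ if
\begin{equation}\label{eq:pinned}
\HH(\Sigma)\leq\HH(\Gamma)+\int_\Sigma\dist(\sigma,\Gamma)\,d\nu(\sigma)\qquad\text{for all }\Gamma\in\mathcal S.
\end{equation}
\end{definition}

\begin{lemma}[Minimizers are pinned]\label{lem:pinned}
If (1) or (2) of Theorem \ref{thm:main} holds, then a multiple of $\pi_\#\mu$ pins $\Sigma$.
\end{lemma}

\begin{proof}
For every $\Gamma$, we have $\dist(x,\Gamma)-\dist(x,\Sigma)\leq\dist(\pi(x),\Gamma)$. This settles case (2).

In case (1), let $\sigma^*$ be an atom. Since $\mu\{\sigma^*\}=0$, there are a unit vector $e$, a number $r>0$, and a set $E\subseteq\pi^{-1}\{\sigma^*\}$ of positive measure on which $|x-\sigma^*|\geq r$ and $(x-\sigma^*)\cdot e\geq\frac12|x-\sigma^*|$. For $x\in E$ and $0\le t\leq r/2$, we get $|x-\sigma^*-te|\leq|x-\sigma^*|-t/4$.

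Suppose that $\epsilon:=\HH(\Sigma)-\HH(\Gamma)>0$, and let $t=\min\{\epsilon,r/2\}$. Then $t\geq c\epsilon$, because $\epsilon\leq\ell$. Let $y\in\Gamma$ be closest to $\sigma^*$. Comparing $\Sigma$ with $\Gamma\cup[y,y+te]$ gives
\[
0\leq\int\dist(\pi(x),\Gamma)\,d\mu(x)-\tfrac14\mu(E)t,
\]
which proves the claim.
\end{proof}

The next lemma is contained in the results of Lu and Slep\v cev \cite{LS}. We include a short proof, whose first half is the noncut point argument of \cite{BS}.

\begin{lemma}[Topology and curvature]\label{lem:tree}
If $\nu$ pins $\Sigma$, then $\Sigma$ is a finite tree, and $\nu\{w\}\geq1$ at each endpoint $w$. On the interior of each arc of the tree, the variation measure of the tangent is at most $\nu$.
\end{lemma}

\begin{proof}
A continuum of finite length is locally connected. So by \cite[Lemma 6.1]{BS}, a noncut point $w$ has arbitrarily small connected open neighbourhoods $O\subseteq\Sigma$ for which $\Sigma\setminus O$ is connected. Taking $\Gamma=\Sigma\setminus O$ in \eqref{eq:pinned} gives $\diam O\leq\HH(O)\leq\nu(O)\diam O$. Hence $\nu\{w\}\geq1$. A continuum with finitely many noncut points is a finite tree \cite[Theorem 9.28]{Na}.

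Now replace an arc $\gamma$ of the tree by $\gamma\pm\epsilon\varphi$, where $\varphi$ is $C^1$ and vanishes near the ends. Letting $\epsilon\to0$ in \eqref{eq:pinned} gives $|\int\gamma'\cdot\varphi'|\leq\int|\varphi\circ\gamma^{-1}|\,d\nu$.
\end{proof}

\subsection{The logarithmic Dini condition}

If two arcs have deficit $\theta$ at scale $h$, then moving their meeting point by $h$ saves length $h\theta$. To keep this saving, the displacement must be spread over a distance of about $h/\theta$. Its cost can therefore be shared among $\log(1/\theta)$ dyadic scales. This is where the logarithm in \eqref{eq:dini} comes from.

\begin{proposition}[Pinned sets are admissible]\label{prop:necessary}
If a finite measure pins $\Sigma$, then $\Sigma$ is admissible.
\end{proposition}

\begin{proof}
Let $\gamma_1,\gamma_2$ leave a point $w$. Choose $t_0$ so that neither $\gamma_j((0,t_0])$ contains a vertex of the tree. Let $m$ be the sum of the pullbacks of $\nu$ to $(0,t_0]$ by $\gamma_1$ and $\gamma_2$.

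Let $0<h<D\leq t_0$ with $\theta(h)>0$, and let $\bn$ be the direction of $\gamma_1'(h)+\gamma_2'(h)$. Form $\Gamma$ by replacing each $\gamma_j(s)$ with $\gamma_j(s)+(1-s/D)_+h\bn$, and adding the segment $[w,w+h\bn]$. By Lemma \ref{lem:tree}, $\bn\cdot(\gamma_1'+\gamma_2')\geq1+\theta(h)-m((h,D])$ on $[h,D]$. Therefore
\begin{align*}
\HH(\Gamma)-\HH(\Sigma)&\leq h+\frac{h^2}{D}-\frac hD\int_0^D\bn\cdot(\gamma_1'+\gamma_2')\,ds\\
&\leq-h\theta(h)+h\,m((h,D])+\frac{5h^2}{D}.
\end{align*}
Also $\dist(\gamma_j(s),\Gamma)\leq\min\{s,h\}$. So \eqref{eq:pinned} yields
\[
\theta(h)\leq2\int_{(0,D]}\min\{1,s/h\}\,dm(s)+5h/D .
\]
The function $H(t):=1+t^{-2}\int_{(0,t]}s\,dm(s)$ is integrable on $(0,t_0)$. Applying the last inequality with $D/2$ in place of $D$, and using Fubini's theorem, we get
\begin{equation}\label{eq:window}
\theta(h)\leq4\int_h^DH\,dt+10h/D\qquad\text{for }0<h<D\leq t_0 .
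\end{equation}
When $D\leq2h$, this holds simply because $\theta\leq1$.

Define $t_0>t_1>\cdots$ recursively by $a_k:=\int_{t_k}^{t_{k-1}}H\,dt=t_k/t_{k-1}$. Then $\sum a_k<\infty$, and so $t_k\to0$. For $k\geq1$ and $h\in(t_{k+1},t_k)$, use \eqref{eq:window} with both $D=t_k$ and $D=t_{k-1}$ to find
\[
\theta(h)\leq14\big(a_{k+1}+\min\{a_k,h/t_k\}\big).
\]
The function $\Psi$ is increasing and doubling, and satisfies $\Psi(a)\leq a$ and $\Psi(a)\log(1/a)\leq a$. Hence
\begin{align*}
\int_{t_{k+1}}^{t_k}\Psi(\theta(h))\frac{dh}{h}&\leq C\Psi(a_{k+1})\log\frac1{a_{k+1}}+C\int_0^1\Psi(\min\{a_k,y\})\frac{dy}y\\
&\leq C(a_{k+1}+a_k).
\end{align*}
Summing over $k$ proves \eqref{eq:dini}.
\end{proof}

\section{Measures along an edge}\label{sec:edge}

From now on, $\Sigma$ is an admissible tree. In this section, constants depend only on $d$.

\subsection{Preliminary results}

We say that $x=\sigma+z$ is \textit{attached} to $\sigma\in\Sigma$ if $z\neq0$ and
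\begin{equation}\label{eq:attached}
4z\cdot(\sigma'-\sigma)\leq|\sigma'-\sigma|^2\qquad\text{for all }\sigma'\in\Sigma .
\end{equation}
Then $\sigma$ is the only point of $\Sigma$ closest to $x$, and $\sigma+tz$ is attached to $\sigma$ for $0<t\leq1$. For two attached points, \eqref{eq:attached} gives $(x-x')\cdot(\sigma-\sigma')\geq\frac12|\sigma-\sigma'|^2$. So $\sigma$ and $z$ are Lipschitz functions of $x$. It follows that a measure carried by attached points is absolutely continuous, provided that some $\R^d$-valued Lipschitz function of $(\sigma,z)$ has an absolutely continuous distribution under it.

We need two more elementary facts. First, if $y,y'$ are points of a compact set which are closest to $x,x'$ respectively, then
\begin{equation}\label{eq:monotone}
(x-x')\cdot(y-y')\geq0 .
\end{equation}
Second, let $du$ be the uniform measure on the unit sphere, normalized so that $\int|u\cdot z|\,du=|z|$. Then $\int\mathrm{sgn}(u\cdot\bt)\,u\,du=\bt$ for unit vectors $\bt$. For orthonormal $\bt,\bn$ and $0<\vartheta\leq1$, the set
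\[
U(\bt,\bn,\vartheta):=\{u \mid \vartheta/8\leq u\cdot\bt\leq\vartheta/4,\ u\cdot\bn\leq-1/2\}
\]
has measure at least $c\vartheta$. Its elements satisfy
\begin{equation}\label{eq:U}
u\cdot(c_0\bt+Z\bn)\leq-Z/4\qquad\text{whenever }0\leq\vartheta c_0\leq Z .
\end{equation}

Fix an arc $A\subseteq\Sigma$ whose interior $A^\circ$ contains no branching point. Let $\gamma:[0,L]\to A$ be its parameterization, let $\tau=\gamma'$ and $e_A=\tau(0)$, and let $\kappa$ be the variation measure of $\tau$ on $(0,L)$. We assume that $L\leq1$ and $\kappa((0,L))\leq\alpha\leq10^{-2}$.

A \textit{flat path} is a unit speed path $\zeta:[0,\Lambda]\to\R^d$ with $|\zeta'-e_A|\leq\alpha$ a.e. Let $\bc$ be the increment of $\gamma$ or of $\zeta$ over an interval of length $l$. Then for every $s$,
\begin{equation}\label{eq:chord}
\tau(s)\cdot\bc\geq0.99\,l,\qquad|\bc-(\tau(s)\cdot\bc)\tau(s)|\leq0.02\,l .
\end{equation}
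Both of our measures will be carried by points $\sigma+z$ which are attached to $\sigma\in A^\circ$ and satisfy
\begin{equation}\label{eq:thin}
|z|\leq10^{-2}\,\dist(\sigma,\Sigma\setminus A^\circ)^2 .
\end{equation}

\subsection{The bending measure}

Crofton's formula expresses length as the average variation of the height functions $u\cdot\gamma$. Milnor \cite{Mi} expressed total curvature as their average number of extrema. We combine the two by placing mass just beyond each extremum.

Two unit vectors $\bt,\bt'$ are separated by $u^\perp$ for a set of $u$ of measure at most $C|\bt-\bt'|$. For a.e.\ $u$, the function $u\cdot\tau$ has no zero on $\mathbb Q\cap(0,L)$. By monotone convergence, its number $N(u)$ of sign changes along this set satisfies $\int N\,du\leq C\kappa((0,L))$. So for a.e.\ $u$, there are points $0<s_1<\dots<s_N<L$ which cut $(0,L)$ into intervals where $u\cdot\gamma$ is alternately increasing and decreasing.

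Let $v_i\in\{u,-u\}$ be such that $v_i\cdot\gamma$ has a local maximum at $s_i$. Choose $\rho(u)>0$ so small that $\rho(u)\leq10^{-2}(s_{i+1}-s_i)$ for all $i$, and that the points
\[
x_i:=\gamma(s_i)+\rho v_i,\qquad0<\rho<\rho(u),
\]
are attached to $\gamma(s_i)$ and satisfy \eqref{eq:thin}. Write $\langle\cdot\rangle$ for the operation of averaging over $\rho\in(0,\rho(u))$ and then integrating $du$. The \textit{bending measure} of $A$ is
\[
\mu_A^{\mathrm b}:=2\Big\langle\sum_i\delta_{x_i}\Big\rangle .
\]
It is absolutely continuous, since the distribution of $z=\pm\rho u$ is. For some $C_0=C_0(d)$,
\begin{equation}\label{eq:C0}
\kappa((0,L))+\mu_A^{\mathrm b}(\R^d)\leq C_0\,\kappa((0,L)).
\end{equation}

Now fix a flat path $\zeta$ and numbers $0\leq a<b\leq L$. Keep only the indices $i$ with $s_i\in(a,b)$, and let $y_i=\zeta(t_i)$ be a point of $\zeta$ closest to $x_i$. By \eqref{eq:chord}, $x_{i+1}-x_i$ has positive inner product with every nonzero increment of $\zeta$. So \eqref{eq:monotone} gives $t_i\leq t_{i+1}$. Define
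\begin{gather*}
\chi(t):=\mathrm{sgn}(u\cdot\tau(a))\,(-1)^{\#\{i\,\mid\, t_i<t\}},\qquad S_i:=|x_i-y_i|-v_i\cdot(x_i-y_i)\geq0,\\
R_u:=2\int_0^\Lambda(\chi\,u\cdot\zeta')_-\,dt+2\sum_iS_i,\qquad R:=\langle R_u\rangle\geq0 .
\end{gather*}
Notice that $R$ is unchanged if the orientations of $\gamma$ and $\zeta$ are both reversed.

\begin{lemma}[Calibration identity]\label{lem:identity}
We have
\begin{multline*}
\Lambda-(b-a)+\int_{\pi^{-1}(\gamma((a,b)))}\big(\dist(x,\zeta)-\dist(x,\Sigma)\big)\,d\mu_A^{\mathrm b}\\
=\tau(b-)\cdot(\zeta(\Lambda)-\gamma(b))-\tau(a)\cdot(\zeta(0)-\gamma(a))+R .
\end{multline*}
\end{lemma}

\begin{proof}
Let $\chi_a$ and $\chi_b$ be the signs of $u\cdot\tau(a)$ and $u\cdot\tau(b-)$. Integrate between consecutive $t_i$, and between consecutive $s_i$. For a.e.\ $u$, this gives
\begin{multline*}
\int_0^\Lambda\chi\,u\cdot\zeta'-\int_a^b|u\cdot\tau|\\
=\chi_b\,u\cdot(\zeta(\Lambda)-\gamma(b))-\chi_a\,u\cdot(\zeta(0)-\gamma(a))+2\sum_iv_i\cdot(y_i-\gamma(s_i)).
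\end{multline*}
Substitute $\chi\,u\cdot\zeta'=|u\cdot\zeta'|-2(\chi\,u\cdot\zeta')_-$ and $v_i\cdot(y_i-\gamma(s_i))=S_i-(|x_i-y_i|-\rho)$. Then apply $\langle\cdot\rangle$.
\end{proof}

\subsection{The pinning measure}

Let $P\geq0$ be integrable on $(0,L)$. We wish to move the measure $P\,\HH\llcorner A$ off the arc without spoiling Lemma \ref{lem:identity}.

Since $\tau$ is differentiable a.e., almost all of $(0,L)$ is a disjoint union of compact sets $G_k$, with constants $M_k\geq1$ such that
\[
P(s)\leq M_k,\qquad|\tau(s')-\tau(s)|\leq M_k|s'-s|\qquad\text{for }s\in G_k,\ s'\in(0,L).
\]
Choose radii $r_k>0$ with $\sum_kM_k^2r_k\leq c_1$, where $c_1=c_1(d)\leq10^{-4}$ is fixed in the next proof. For $s\in G_k$, let $z_s$ be uniformly distributed on the ball of radius $r_k$ in $\tau(s)^\perp$. Decrease $r_k$ so that $\gamma(s)+z_s$ satisfies \eqref{eq:thin}. This point is then attached to $\gamma(s)$, since $z_s\cdot(\gamma(s')-\gamma(s))\leq\frac12r_kM_k|s'-s|^2$.

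The \textit{pinning measure} $\mu_A^{\mathrm p}$ is defined by
\[
\int\varphi\,d\mu_A^{\mathrm p}:=\int_0^L\E\,\varphi(\gamma(s)+z_s)\,P(s)\,ds .
\]
It is absolutely continuous, as one sees from the joint distribution of $s$ and the projection of $z_s$ onto $e_A^\perp$. Put
\[
q(s):=\E\big[\dist(\gamma(s)+z_s,\zeta)-|z_s|\big].
\]
A path which is tilted relative to $A$ can make $q$ negative. The next lemma shows that the remainder $R$ pays for this, however singular $\kappa$ may be.

\begin{lemma}[Absorbing the gain from tilting]\label{lem:absorb}
For every flat path and all $a<b$,
\[
\int_a^bq_-P\,ds\leq R/2 .
\]
\end{lemma}

\begin{proof}
Fix $k$, and write $G=G_k\cap(a,b)$, $M=M_k$, and $r=r_k$. It suffices to show that $\int_Gq_-\,ds\leq CMrR$, and then to take $c_1$ small. We will twice use the following inequality: if $v$ is a unit vector and $y^\perp$ is the component of $y$ orthogonal to $v$, then
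\begin{equation}\label{eq:perp}
2|y|\,(|y|-v\cdot y)\geq|y^\perp|^2 .
\end{equation}

Let $s\in G$ with $q(s)<0$. By symmetry, there is a nonzero $z\perp\tau(s)$ with $|z|\leq r$ such that the points $x^\pm=\gamma(s)\pm z$, and closest points $y^\pm\in\zeta$, satisfy
\[
|x^+-y^+|+|x^--y^-|-2|z|\leq2q(s).
\]
In particular, $|x^\pm-y^\pm|\leq2r$. Let $I_s$ be the parameter interval between $y^+$ and $y^-$, and let
\[
l=l(s):=|\tau(s)\cdot(y^+-\gamma(s))|+|\tau(s)\cdot(y^--\gamma(s))| .
\]
Write the increment of $\zeta$ over $I_s$ as $c_0\tau(s)+Z\bn$, where $\bn\perp\tau(s)$ is a unit vector, $Z\geq0$, and $0\leq c_0\leq l$. Applying \eqref{eq:perp} to $x^\pm-y^\pm$ with $v=\pm z/|z|$ gives
\[
2q(s)\geq-Z+l^2/(8r).
\]
Thus $Z>0$. By \eqref{eq:chord}, $l>0$ and $\vartheta:=Z/l\leq1/40$. We obtain $q_-(s)\leq\vartheta l$ and $l\leq8r\vartheta$. Moreover,
\begin{equation}\label{eq:near}
|\tau(s)\cdot(\zeta(t)-\gamma(s))|\leq l,\qquad|\zeta(t)-\gamma(s)|\leq4r\qquad\text{for }t\in I_s .
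\end{equation}

Let $U_s=U(\tau(s),\bn,\vartheta)$, so that $q_-(s)\leq C\int_{U_s}l(s)\,du$. By Fubini's theorem, it is enough to prove for fixed $u$ and $\rho$ that
\begin{equation}\label{eq:goal}
\int_{\{s\,\mid\,u\in U_s\}}l(s)\,ds\leq CMrR_u .
\end{equation}
For $s$ in this set, put $g(s)=u\cdot\tau(s)\in[\vartheta/8,\vartheta/4]$. Using \eqref{eq:U}, we have
\begin{equation}\label{eq:lg}
l(s)\leq64\,r\,g(s),\qquad l(s)g(s)\leq Z/4\leq\int_{I_s}(u\cdot\zeta')_-\,dt .
\end{equation}
We divide these $s$ into two classes.

First, consider those $s$ for which $\chi=1$ throughout $I_s$. Suppose that $t\in I_s\cap I_{s'}$. By \eqref{eq:chord} and \eqref{eq:near},
\[
0.99|s-s'|\leq|\tau(s)\cdot(\gamma(s')-\gamma(s))|\leq l(s)+l(s')+4Mr|s-s'| .
\]
So $|s-s'|\leq128r(g(s)+g(s'))$. Since $|g(s)-g(s')|\leq M|s-s'|$ and $Mr\leq10^{-4}$, the numbers $g(s)$ and $g(s')$ agree up to a factor $2$. Hence, for each $t$, the integral of $1/g$ over $\{s \mid t\in I_s\}$ is at most $Cr$. By \eqref{eq:lg}, the first class contributes at most $Cr\int(\chi\,u\cdot\zeta')_-\leq CrR_u$ to \eqref{eq:goal}.

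Second, suppose that $\chi(t)=-1$ for some $t\in I_s$. Since $g(s)>0$, the sets $\{i \mid s_i<s\}$ and $\{i \mid t_i<t\}$ are different. So there is an $i$ with $s_i<s$ and $t_i\geq t$, or with $s_i>s$ and $t_i<t$. We treat the former case; the latter is symmetric. Since $u\cdot\tau$ changes sign at $s_i$,
\[
g(s)\leq\min\{M|s-s_i|,\,0.02\},\qquad\text{and so}\qquad l(s)\leq64Mr|s-s_i| .
\]
Let $y=y_i-\gamma(s_i)$ and $m=(t_i-t)+(s-s_i)$. Split $y$ at $\gamma(s)$ and $\zeta(t)$. Then \eqref{eq:chord} and \eqref{eq:near} give
\[
\tau(s)\cdot y\geq0.98m,\qquad g(s)|y|\leq g(s)(m+4r)\leq0.03m .
\]
Therefore, the component of $y$ orthogonal to $u$ has length at least $|s-s_i|/2$. The vector $y_i-x_i$ has the same component, and $|x_i-y_i|\leq|x_i-\zeta(t)|\leq2$. By \eqref{eq:perp}, $S_i\geq|s-s_i|^2/16$. The second class thus contributes at most
\[
\sum_i\int_{|s-s_i|\leq4\sqrt{S_i}}64Mr|s-s_i|\,ds\leq CMr\sum_iS_i\leq CMrR_u .
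\]
This proves \eqref{eq:goal}.
\end{proof}

\section{Realizing admissible trees}\label{sec:realize}

In this section, we prove that (3) implies (4) in Theorem \ref{thm:main}. We first construct a measure for which $\Sigma$ is a local minimizer. We then contract it towards $\Sigma$ to obtain global minimality.

\subsection{Construction of the measure}\label{sec:construction}

Let $w$ be an endpoint or a corner of $\Sigma$, with outgoing unit tangents $\tau_j$. Put $F=F_w:=-\sum_j\tau_j$. Then $0<|F|\leq1$ and $F\cdot\tau_j<0$.

\begin{definition}[Profile]\label{def:profile}
A \textit{profile} at $w$ is a bounded random vector $Y$ with absolutely continuous law and mean $F$, such that for some $\delta>0$ and every $j$,
\begin{enumerate}
\item $Y\cdot\tau_j\leq-\delta$ almost surely, and
\item for all unit vectors $\bt$, and all $\bc$ with $F\cdot\bc\leq0$,
\[
k(\bc,\bt):=\E\big[\mathbf 1_{\{Y\cdot\bc>0\}}(Y\cdot\bt)_+\big]\leq(1-\delta)\min\{1,\,1-\tau_j\cdot\bt\}.
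\]
\end{enumerate}
\end{definition}

For small $\epsilon$, the uniform distribution on $B_\epsilon(F)$ is a profile, which we call \textit{standard}. Indeed, $\mathbb P(Y\cdot\bc>0)\leq\frac12$ by symmetry, and so
\begin{equation}\label{eq:standard}
k(\bc,\bt)\leq\tfrac12(F\cdot\bt+\epsilon)_+\leq\tfrac23 .
\end{equation}
The middle term vanishes if $1-\tau_j\cdot\bt\leq3\epsilon$. Otherwise it is at most $\frac23(1-\tau_j\cdot\bt)$, since $F\cdot\bt\leq1-\tau_j\cdot\bt$.

Fix any profiles $Y_w$ at the endpoints. \textit{Mark} the finitely many corners where the tangent jumps by at least $10^{-7}/C_0$, and give them standard profiles. We call the endpoints and marked corners \textit{loaded}, and we fix one $\delta\in(0,1)$ which works for all of them. Given $f\in L^1(\HH\llcorner\Sigma)$ with $f\geq1$, we now build a measure $\mu$.

\smallskip
\textit{The edges.} Cut $\Sigma$ at the loaded points, at the branching points, and at finitely many points where the tangent is continuous. We call the cut points \textit{vertices} and the pieces \textit{edges}. We can do this so that each edge $A$ has length at most $1$, and comes with a number $\alpha_A\in(0,10^{-2}]$ for which
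\[
C_0\,\kappa(A^\circ)+\int_Af\,d\HH\leq\alpha_A^3/2 .
\]
By taking the edges at a loaded vertex $w$ short, we may also require that $8\alpha_A(1+\|Y_w\|_\infty)\leq\delta$ for those edges.

\smallskip
\textit{The pinning density.} Parameterize each edge from each of its two ends. Let $\bar\kappa$ be the sum of all the resulting variation measures, restricted to a short interval $(0,t_0)$, and write $\bar\kappa(t)=\bar\kappa((0,t])$. Let $\theta(t)$ be the largest angle deficit among pairs of edges with a common vertex. Then $\theta(t)\leq\bar\kappa(t)$, and $|\theta(t)-\theta(t')|\leq\bar\kappa((t,t'])$ for $t<t'$. By \eqref{eq:dini} and Fubini's theorem, the function
\[
P_1(t):=1+\frac{\Psi(\theta(t))}{t}+\frac1{t^2}\int_{(0,20t]}s\,d\bar\kappa(s)
\]
is integrable near $0$. Choose a concave modulus of continuity $\omega$, and then a function $P_0\geq P_1+\omega'$ which is integrable near $0$, such that
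\begin{equation}\label{eq:omega}
\bar\kappa(t)+t=o(\omega(t^3)),\qquad P_1(t)=o(P_0(t))\qquad\text{as }t\to0 .
\end{equation}
On each edge $A$, obtain $P$ from $f$ by adding $P_0$ on a short interval at each end, with total added mass at most $\alpha_A^3/2$. Let $\mu_A=\mu_A^{\mathrm b}+\mu_A^{\mathrm p}$. By \eqref{eq:C0},
\begin{equation}\label{eq:small}
\kappa(A^\circ)+\mu_A(\R^d)\leq\alpha_A^3 .
\end{equation}

\smallskip
\textit{The atoms.} At a loaded vertex $w$, choose $r_w>0$ so that almost surely
\begin{equation}\label{eq:cone}
Y_w\cdot(\sigma-w)\leq-\tfrac\delta2|\sigma-w|\qquad\text{for all }\sigma\in\Sigma\cap\overline B_{4r_w}(w).
\end{equation}
Let $r\in(0,r_w)$ be a random variable independent of $Y_w$, with absolutely continuous law, such that $\mathbb P(r\leq t)\geq\omega(t)$ for small $t$. Define
\[
\int\varphi\,d\mu_w:=\E\big[\,|Y_w|\,\varphi(w+rY_w/|Y_w|)\big].
\]

Finally, let $\mu:=\sum_A\mu_A+\sum_w\mu_w$. This measure is finite, absolutely continuous, and carried by attached points. Its projection is
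\begin{equation}\label{eq:projection}
\pi_\#\mu=\nu_*+P\,\HH\llcorner\Sigma,\qquad P\geq f,
\end{equation}
where $\nu_*\{w\}=\E|Y_w|$ at each loaded vertex. The measure $\nu_*$ does not depend on $f$. Indeed, its remaining part counts local extrema of height functions, and a given point of continuity of the tangent is an extremum only for a null set of directions.

\subsection{Local minimality}

\begin{proposition}[Local minimality]\label{prop:local}
Let $\Gamma_n\in\mathcal S$ be finite trees such that $\Gamma_n\to\Sigma$ in the Hausdorff distance and $\HH(\Gamma_n)\to\HH(\Sigma)$. Then $\mathscr E^\mu(\Gamma_n)\geq\mathscr E^\mu(\Sigma)$ for all large $n$.
\end{proposition}

\begin{proof}
We write $\Gamma=\Gamma_n$ and $\Delta(x)=\dist(x,\Gamma)-\dist(x,\Sigma)$. The symbol $o(\cdot)$ refers to $n\to\infty$. Constants may depend on the construction above, but not on $n$.

\smallskip
\textit{Step 1: Decomposing the competitor.} We begin with the following observation.
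\begin{itemize}
\item[$(*)$] If $y_n,y_n'\in\Gamma_n$ converge to $\sigma,\sigma'$, then the arc of $\Gamma_n$ from $y_n$ to $y_n'$ converges to the arc of $\Sigma$ from $\sigma$ to $\sigma'$, both uniformly and in length.
\end{itemize}
Indeed, Go\l\k{a}b's theorem and the convergence of lengths give $\HH\llcorner\Gamma_n\rightharpoonup\HH\llcorner\Sigma$. So any subsequential limit $\eta$ of the arcs is a $1$-Lipschitz path in $\Sigma$ with $|I|\leq\HH(\eta(I))$ for every interval $I$. Hence $\eta$ has unit speed. It is injective, because a closed path in a finite tree covers almost all of its image at least twice.

To each vertex $w$ we assign two points of $\Gamma$, its \textit{foot} $w^*$ and its \textit{fork} $w'$. If $w$ is loaded, let $w^*$ maximize $F_w\cdot y$ over $\Gamma\cap\overline B_{4r_w}(w)$. Then $w^*\to w$ by \eqref{eq:cone}.

Let $\Gamma^0$ be the subtree spanned by the feet of the endpoints. By $(*)$, the intrinsic distances between these feet converge to the corresponding distances in $\Sigma$. Since $\Sigma$ has only triple junctions, $\Gamma^0$ eventually has the same combinatorial type as $\Sigma$, and its branching points converge to those of $\Sigma$.

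If $w$ is not loaded, let $w^*$ be a point of $\Gamma^0$ closest to $w$. The fork of a branching point is the corresponding branching point of $\Gamma^0$. The fork of a marked corner is the point where the arc from $w^*$ to $\Gamma^0$ first meets $\Gamma^0$. At all other vertices, $w'=w^*$. The \textit{stem} at $w$ is the arc from $w^*$ to $w'$.

At a branching point, the stem lies along one of the three arms of $\Gamma^0$; choose any arm if the stem is trivial. We call the corresponding edge \textit{special} at $w$. At every vertex, let $F_w$ be minus the sum of the outgoing tangents of the nonspecial edges. This agrees with our earlier definition. At a branching point, $F_w$ is the outgoing tangent of the special edge.

For each edge $A$, let $\eta_A$ be the arc of $\Gamma^0$ between the forks of its vertices, except that it stops at the foot at any end where $A$ is special. By $(*)$, $\eta_A$ converges to the parameterization $\gamma$ of $A$. Both paths have unit speed, so the derivatives converge in $L^2$. The arcs $\eta_A$ and the stems have disjoint interiors. We call the components of the rest of $\Gamma$ \textit{twigs}.

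The \textit{bad part} of $\eta_A$ is the set where $|\eta_A'-e_A|>\alpha_A$. The bad part of a stem is the set where its tangent $\bt$ satisfies $|\bt+F_w|>10^{-2}$. The remaining parts are \textit{good}. Let $\beta$ be the total length of all twigs and bad parts. At a vertex $w$, put
\[
h=\text{length of the stem},\qquad\xi=|w^*-w|,\qquad T=T_w:=100(h+\xi+\beta).
\]
All of these quantities are $o(1)$.

\smallskip
\textit{Step 2: The edges.} Let $A$ run from $w$ to $\bar w$. Put $a=T_w$ and $b=L-T_{\bar w}$. Suppose that $x=\gamma(s)+z$ satisfies \eqref{eq:thin}, with $a<s<b$. We claim that the points of $\Gamma$ closest to $x$ lie on $\eta_A$, or on twigs growing from its interior.

By symmetry, assume that $s\leq L/2$. Then
\[
|x-\eta_A(s)|\leq|z|+h+\xi+2\beta+2\alpha_As\leq s/10 .
\]
The good outgoing tangents of the other arcs at $w$ have negative inner product with $\tau(0)$. So those arcs, the stem at $w$, and their twigs lie in $\{y \mid (y-w)\cdot\tau(0)\leq T_w/100\}$. This half-space is at distance at least $s/2$ from $x$. The remaining arcs and stems, with their twigs, lie within $o(1)$ of a fixed compact subset of $\Sigma\setminus A^\circ$ which misses $\gamma([0,L/2])$. They are excluded by \eqref{eq:thin}, since $\dist(x,\eta_A)\leq|z|+o(1)$. This proves the claim.

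Let $\beta_A$ be the length of the bad part of $\eta_A$, and let $\beta_A'$ be the length of the twigs growing from the interior of $\eta_A$. Delete the bad part of $\eta_A$ and close the gaps by translation, keeping the initial point fixed. This gives a flat path $\zeta_A$, whose final point is that of $\eta_A$ minus $\int_{\mathrm{bad}}\eta_A'$. By the claim,
\[
\dist(x,\Gamma)\geq\dist(x,\zeta_A)-\beta_A-\beta_A' .
\]

For an end $j$ of an edge at a vertex $w$, let $\tau_j(s)$ be the outgoing tangent and $\kappa_j$ its variation measure. Let $w_j\in\{w',w^*\}$ be the corresponding end of $\eta_A$. Notice that
\[
\int_0^T(1-\tau_j(T)\cdot\tau_j(s))\,ds\leq\int_{(0,T]}s\,d\kappa_j(s).
\]
Applying Lemmas \ref{lem:identity} and \ref{lem:absorb} to $\zeta_A$, and using \eqref{eq:small}, we obtain
\begin{equation}\label{eq:edge}
\begin{split}
&\HH(\eta_A)-\HH(A)+\int_{\pi^{-1}(\gamma((a,b)))}\Delta\,d\mu_A\\
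&\qquad\geq W_A+\int_{\mathrm{bad}}(1-e_A\cdot\eta_A'-\alpha_A^3)-\alpha_A^3\beta_A'\\
&\qquad\qquad-\sum_{\text{ends }j\text{ of }A}\Big(\tau_j(T)\cdot(w_j-w)+\int_{(0,T]}s\,d\kappa_j\Big).
\end{split}
\end{equation}
In the sum, $w$ and $T$ refer to the vertex at the end $j$, and
\[
W_A:=\frac R2+\int_a^bq_+P\,ds\geq0 .
\]

It remains to count the mass of the measures $\mu_A$ attached at arclength $s\leq T$ from a vertex $w$. There $\Delta\geq-T^2/100$ by \eqref{eq:thin}. Let $\xi_0:=\dist(w,\Gamma)\leq\xi$. If $s\leq\xi_0/4$, then $\Delta\geq\xi_0/2$. Since $P_0\geq\omega'$, the total contribution of this mass is at least
\begin{equation}\label{eq:ends}
\tfrac12\xi_0\,\omega(\xi_0/4)-T^2 .
\end{equation}

\smallskip
\textit{Step 3: The atoms.} Let $w$ be loaded, with profile $Y$. Put
\[
Q:=F_w\cdot(w^*-w),\qquad V(Y):=\max\{Y\cdot(y-w^*) \mid y\in\Gamma\cap\overline B_{4r_w}(w)\}\geq0 .
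\]
The points of $\Gamma$ closest to $x=w+rY/|Y|$ lie in this ball. Hence
\[
|Y|\Delta(x)\geq-Y\cdot(w^*-w)-V(Y).
\]
Also $\Delta(x)\geq-r$. Use the latter bound when $r\leq Q_+/(2\E|Y|)$, and the former otherwise. This gives
\begin{equation}\label{eq:atom}
\int\Delta\,d\mu_w\geq-Q-\E V(Y)+\tfrac12Q_+\,\omega(cQ_+).
\end{equation}

By \eqref{eq:cone} and $(*)$, all the maximizers defining $V$ lie in an intrinsic ball $\Gamma_w\subseteq\Gamma$ of radius $o(1)$ about $w^*$. We take it large enough to contain the stem. Let $\bt$ be the unit tangent of $\Gamma_w$ pointing away from $w^*$. Integrating the derivative of $(Y\cdot(y-w^*))_+$ along the arc to a maximizer, we find
\[
\E V(Y)\leq\int_{\Gamma_w}k\,d\HH,\qquad\text{where }k=k(y-w^*,\bt(y)).
\]
By the choice of $w^*$, Definition \ref{def:profile}(2) applies throughout $\Gamma_w$.

On the good part of an adjacent arc $\eta_A$, we have $Y\cdot\bt\leq-\delta/2$, so $k=0$. On its bad part, the integrand in \eqref{eq:edge} exceeds $k$ by at least
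\[
\delta(1-e_A\cdot\eta_A')-2\alpha_A^3\geq\delta\alpha_A^2/4 .
\]
A twig contributes its whole length to $\HH(\Gamma)$. Within $\Gamma_w$, it is charged at most $1-\delta$ per unit length by $k$, and at most $\delta/8$ by \eqref{eq:edge}. Outside the sets $\Gamma_w$ there is no charge from $k$. So after all charges, the twigs and the bad parts of the arcs $\eta_A$ contribute at least $c$ times their length.

Set $k=Q=0$ at vertices which are not loaded. We claim that at every vertex,
\begin{equation}\label{eq:xi}
\xi\leq C(\xi_0+Q_++\beta).
\end{equation}
Let $y\in\Gamma$ be closest to $w$. If $w$ is not loaded, then $y$ is within $\beta$ of $\Gamma^0$, and \eqref{eq:xi} follows. If $w$ is loaded, then $F_w\cdot\bt\leq-c$ along the arc from $w^*$ to $y$, outside a set of length at most $\beta$. Thus
\[
c|y-w^*|\leq F_w\cdot(w^*-y)+C\beta\leq Q+\xi_0+C\beta,
\]
and \eqref{eq:xi} follows again.

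\smallskip
\textit{Step 4: Summation.} At a vertex $w$, the stem and the linear terms of \eqref{eq:edge} and \eqref{eq:atom} add up to
\[
\int_{\mathrm{stem}}(1-k)-\sum_j\tau_j(T)\cdot(w_j-w)-Q .
\]
Let $F^T=-\sum\tau_j(T)$, where the sum is over the nonspecial edges. Since $w'-w^*=\int_{\mathrm{stem}}\bt$, the last expression is at least
\[
\int_{\mathrm{stem}}(1-k+F^T\cdot\bt)-\bar\kappa(T)\xi .
\]
Stems are nontrivial only at marked corners and branching points. So either \eqref{eq:standard} applies or $k=0$. On the good part of the stem, $k=0$, and the integrand is at least $1-|F^T|\geq-\theta(T)$. On the bad part, it is at least
\[
\tfrac12(1+F_w\cdot\bt)-\bar\kappa(T)\geq\tfrac14|\bt+F_w|^2-o(1)\geq c .
\]
Now add all the contributions, and use \eqref{eq:xi}. We obtain
\[
\mathscr E^\mu(\Gamma)-\mathscr E^\mu(\Sigma)\geq\sum_w\big(c\,\mathcal P_w-\mathcal N_w\big),
\]
where
\begin{align*}
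\mathcal P_w&:=\beta+\xi\,\omega(c\xi)+\sum_{A\ni w}W_A,\\
\mathcal N_w&:=\bar\kappa(T)\xi+T\theta(T)+\int_{(0,T]}s\,d\bar\kappa+T^2 .
\end{align*}
It suffices to show that $\mathcal N_w=o(\mathcal P_w)$ at each vertex. We may assume that $T>0$.

If $h\leq100(\xi+\beta)$, then $\mathcal P_w\geq cT\omega(cT)$, while $\mathcal N_w\leq3T(\bar\kappa(T)+T)$. In this case we are done by \eqref{eq:omega}.

\smallskip
\textit{Step 5: Long stems.} Suppose that $h>100(\xi+\beta)$, so that $100h\leq T\leq101h$. This is the case which needs \eqref{eq:dini}. Define $D>T$ and $p$ by
\[
p:=\int_T^DP_0\,dt=T/D .
\]
Since $P_0\geq1$, we have $D\to0$, and then $p\to0$. By \eqref{eq:omega}, $\int_T^DP_1=o(p)$. We claim that
\begin{equation}\label{eq:scales}
D+\bar\kappa((T,10D])+\frac1T\int_{(0,T]}s\,d\bar\kappa+\theta(T)=o(p).
\end{equation}
As $D\geq2T$, Fubini's theorem bounds the first three terms by $C\int_T^DP_1$. Suppose that $\theta(T)\geq2cp$ along a subsequence. Then $\theta\geq cp$ on $[T,D]$, by the bound on $\bar\kappa((T,10D])$. So $\int_T^DP_1\geq\Psi(cp)\log(1/p)$, which is not $o(p)$. This proves \eqref{eq:scales}.

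Let $A$ be a nonspecial edge at $w$. We will show that
\begin{equation}\label{eq:W}
W_A\geq cTp .
\end{equation}
Orient $\gamma$ and $\zeta=\zeta_A$ away from $w$. The point $\zeta(0)$ is within $\beta$ of $w'$, so
\[
|\zeta(0)-w+hF_w|\leq10^{-2}h+3\beta+\xi\leq0.04h .
\]
The stem has a good part, so $0.99\leq|F_w|\leq1$. The component of $F_w$ orthogonal to $\tau(0)$ has length $|F_w|(1-|F_w|^2/4)^{1/2}\geq0.85$. Write $\perp$ for components orthogonal to $\tau(T)$. Then $|(\zeta(0)-w)^\perp|\geq0.8h$. On the other hand, for $s\leq D$,
\[
|(\gamma(s)-w)^\perp|\leq T\bar\kappa(T)+D\,\bar\kappa((T,D])=o(h).
\]

Suppose first that $\dist(\gamma(s),\zeta)\geq h/10$ for all $s\in[T,D]$. By \eqref{eq:thin} and \eqref{eq:scales}, $|z_s|\leq D^2=o(h)$ there. So $q\geq h/20$ on $[T,D]$, and $W_A\geq hp/20$.

Otherwise, $|\zeta(t)-\gamma(s)|<h/10$ for some $t$ and some $s\in[T,D]$. Then $\zeta(t)-\zeta(0)=c_0\tau(T)+Z\bn$ for a unit vector $\bn\perp\tau(T)$, with $Z\geq h/2$ and $0\leq c_0\leq2D$. Let $\vartheta=h/(4D)\geq cp$, and let $u\in U(\tau(T),\bn,\vartheta)$. By \eqref{eq:scales}, $u\cdot\tau>0$ on $[T,10D]$. So every $s_i\in(a,b)$ is at least $10D$. The vector $x_i-\zeta(t)$ therefore differs from $\gamma(s_i)-\gamma(s)$ by at most $(s_i-s)/10$. By \eqref{eq:chord}, and by \eqref{eq:monotone} with $x'=y'=\zeta(t)$, we get $t_i\geq t$. Thus $\chi=1$ on $[0,t]$, and \eqref{eq:U} gives $R_u\geq Z/2$. Integrating over $u$ yields $R\geq c\vartheta h$. This completes the proof of \eqref{eq:W}.

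By \eqref{eq:scales} and \eqref{eq:W}, the last three terms of $\mathcal N_w$ are $o(W_A)$. So is the first term, if $\xi\leq T^2$. If $\xi>T^2$, then \eqref{eq:omega} gives $\bar\kappa(T)\xi=o(\xi\,\omega(c\xi))$. In either case, $\mathcal N_w=o(\mathcal P_w)$.
\end{proof}

\subsection{Global minimality}

If $\sigma+z$ is attached to $\sigma$, then the triangle inequality shows that for every $\Gamma$,
\begin{equation}\label{eq:contract}
t\mapsto\dist(\sigma+tz,\Gamma)-\dist(\sigma+tz,\Sigma)\quad\text{is nonincreasing on }[0,1].
\end{equation}
So moving mass towards $\Sigma$ can only favour $\Sigma$; compare \cite[Observation 1.5]{BCT}. We combine this with Proposition \ref{prop:local}, applied to minimizers of perturbed problems, in the spirit of the selection principle of Cicalese and Leonardi \cite{CL}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (4) implies (1) and (2). Each of these implies (3), by Lemma \ref{lem:pinned} and Proposition \ref{prop:necessary}. Assume (3).

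We will twice consider soft-penalty minimizers $\Gamma_n$ which satisfy
\begin{equation}\label{eq:approach}
\limsup_n\HH(\Gamma_n)\leq\HH(\Sigma),\qquad\int_\Sigma\dist(\sigma,\Gamma_n)\,d\HH\to0 .
\end{equation}
Any Hausdorff limit of such a sequence is a continuum which contains $\Sigma$ and is no longer than $\Sigma$. So $\Gamma_n\to\Sigma$, and the lengths converge. By Lemmas \ref{lem:pinned} and \ref{lem:tree}, the $\Gamma_n$ are eventually finite trees. Hence Proposition \ref{prop:local} applies to them.

First, construct a measure $\mu^0$ as in Section \ref{sec:construction}, with $f=1$. Let $\nu^0=\nu_*+P^0\,\HH\llcorner\Sigma$ be its projection. Let $\Gamma_n$ minimize $\mathscr E^{\nu_n}$, where $\nu_n=\nu^0+n\HH\llcorner\Sigma$. Comparison with $\Sigma$ gives \eqref{eq:approach}. By \eqref{eq:contract} and Proposition \ref{prop:local},
\[
\mathscr E^{\nu_n}(\Gamma_n)-\mathscr E^{\nu_n}(\Sigma)\geq\mathscr E^{\mu^0}(\Gamma_n)-\mathscr E^{\mu^0}(\Sigma)\geq0
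\]
for large $n$. So $\nu_N$ pins $\Sigma$ for some $N$.

Next, repeat the construction with $f=P^0+N+1$, and call the result $\mu$. By \eqref{eq:projection}, $\nu:=\pi_\#\mu\geq\nu_N+\HH\llcorner\Sigma$. Let $\mu_n$ be the average, over $t\in(0,1/n)$, of the images of $\mu$ under $\sigma+z\mapsto\sigma+tz$. Each of these maps has a Lipschitz inverse, so $\mu_n$ is absolutely continuous. Also $\pi_\#\mu_n=\nu$.

Now let $\Gamma_n$ be any minimizer of $\mathscr E^{\mu_n}$. Since $|\mathscr E^{\mu_n}-\mathscr E^\nu|\leq C/n$ and $\nu_N$ pins $\Sigma$,
\[
\HH(\Sigma)+\int_\Sigma\dist(\sigma,\Gamma_n)\,d\HH\leq\mathscr E^\nu(\Gamma_n)\leq\HH(\Sigma)+C/n .
\]
So \eqref{eq:approach} holds again. For large $n$, we conclude that
\[
0\geq\mathscr E^{\mu_n}(\Gamma_n)-\mathscr E^{\mu_n}(\Sigma)\geq\mathscr E^\mu(\Gamma_n)-\mathscr E^\mu(\Sigma)\geq0 .
\]
Equality in the middle means that the function in \eqref{eq:contract} is constant for $\mu$-a.e.\ point. The pinning measures are symmetric, and $P>0$. So for $\HH$-a.e.\ $\sigma\in\Sigma$, there is some $z\neq0$ such that
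\[
\dist(\sigma\pm z,\Gamma_n)=|z|+\dist(\sigma,\Gamma_n)
\]
for both signs. If $y\in\Gamma_n$ is closest to $\sigma$, then $\sigma-y$ must be a nonnegative multiple of both $z$ and $-z$. Hence $\sigma\in\Gamma_n$, and so $\Sigma\subseteq\Gamma_n$. The constant value in \eqref{eq:contract} is then $0$, so $\HH(\Gamma_n)=\HH(\Sigma)$. It follows that $\Gamma_n=\Sigma$.

Since the minimizers $\Gamma_n$ were arbitrary, $\Sigma$ is the unique minimizer of $\mathscr E^{\mu_n}$ for large $n$. It is then also the unique hard-constraint minimizer with $\ell=\HH(\Sigma)$. At each endpoint, $\nu\{w\}=\E|Y_w|>0$. Normalizing $\mu_n$ gives (4), with $\lambda=1/\mu_n(\R^d)$.
\end{proof}

\section{The mass of the endpoints}\label{sec:mass}

We conclude by proving Theorem \ref{thm:atoms}. For a random vector $X$, write $h_X(u):=\E(u\cdot X)_+$. This is the support function of a convex set, the zonoid of $X$. It satisfies $h_X(u)-h_X(-u)=u\cdot\E X$.

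\subsection{Comparison of endpoints}

For the soft-penalty problem, the equality of the forces at the endpoints is part of the Euler equation of Buttazzo, Mainini, and Stepanov \cite{BMS}. The upper bound on the mass comes from growing a segment in an arbitrary direction.

\begin{proof}[Proof of Theorem \ref{thm:atoms}(1)]
By Section \ref{sec:pinned}, $\Sigma$ is admissible and its endpoints are atoms. For an endpoint $w$, let $m_w$ be the image of $\mu\llcorner\pi^{-1}\{w\}$ under $x\mapsto v=(x-w)/|x-w|$. Since $w$ is closest to $x$, we have $v\cdot F_w\geq0$.

Let $\bar w\neq w$ be another endpoint, and let $u$ be a unit vector. Remove the arc of length $\epsilon$ at $\bar w$, and add the segment $[w,w+\epsilon u]$. Apart from $\bar w$, the removed arc has $\nu$-mass $o(1)$. So minimality and dominated convergence give
\[
\int(u\cdot v)_+\,dm_w\leq\int F_{\bar w}\cdot v\,dm_{\bar w}=:\lambda_{\bar w}.
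\]
Taking $u=F_w$ shows that all the numbers $\lambda_w$ have a common value $\lambda$. It is positive, because $m_w\neq0$. Since $u$ is arbitrary, $|\int v\,dm_w|\leq\lambda$. Therefore $\mathcal B(w)\nu\{w\}=\lambda F_w$, and $\lambda\leq\nu\{w\}$.

Finally, let $v$ have law $m_w/\nu\{w\}$. Then $X=\nu\{w\}v/\lambda$ satisfies \eqref{eq:Kd} with $e=F_w$. Hence $\nu\{w\}\leq K_d\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:atoms}(2)]
In Section \ref{sec:realize}, the profiles at the endpoints were arbitrary. The normalized measure has $\nu\{w\}=\lambda\E|Y_w|$ and $\mathcal B(w)\nu\{w\}=\lambda F_w$. So we only need a profile with $\E|Y|=a_w$.

Take $X$ satisfying \eqref{eq:Kd} with $e=F=F_w$ and $\E|X|>a_w$. Take an independent standard profile $Y_0$ with $\E|Y_0|<a_w$. For some $t\in(0,1)$, the vector $Y=(1-t)X+tY_0$ has $\E|Y|=a_w$. Its law is absolutely continuous, its mean is $F$, and $Y\cdot F$ is bounded below by a positive constant.

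For unit vectors $u\neq F$, we have $h_Y(u)\leq1-t+t\,h_{Y_0}(u)<1$. So for $\bt\neq-F$,
\[
k(\bc,\bt)\leq h_Y(\bt)=h_Y(-\bt)+F\cdot\bt<1+F\cdot\bt,
\]
while $h_Y$ vanishes near $-F$. Also $k(\bc,\bt)<1$ for $\bt\neq F$. This remains true for $\bt=F$, since $F\cdot\bc\leq0$ implies $\mathbb P(Y\cdot\bc\leq0)>0$. As $k$ is continuous on pairs of unit vectors, compactness gives the $\delta$ required by Definition \ref{def:profile}.
\end{proof}

\subsection{The sharp constant}

\begin{proposition}[Value of the constant]
We have $K_2=2\pi/3$, and $\sqrt d\leq K_d\leq\sqrt{2\pi d}$ for every $d\geq2$.
\end{proposition}

\begin{proof}
Let $u$ be a uniform random unit vector. Comparison with a standard Gaussian vector gives $\E(u_1)_+\geq(2\pi d)^{-1/2}$. Averaging $h_X(u)\leq1$ over $u$ yields the upper bound.

For the lower bound, take $X=e+\sqrt{d-1}\,\bn$, where $\bn$ is uniform on the unit sphere of $e^\perp$. Then $|X|=\sqrt d$, and $\E(u\cdot X)^2=1$ for every unit vector $u$. So \eqref{eq:Kd} holds.

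Now let $d=2$. By \eqref{eq:Kd}, $h_X(u)\leq\min\{1,1+u\cdot e\}$. So the zonoid of $X$ lies in the lens $\overline B_1(0)\cap\overline B_1(e)$, whose perimeter is $4\pi/3$. By Cauchy's formula, the zonoid has perimeter $2\E|X|$. Hence $K_2\leq2\pi/3$.

For equality, let $e=(1,0)$ and $X=\frac{2\pi}3(\cos\psi,\sin\psi)$, where $\psi$ is uniform on $\{\pi/6\leq|\psi|\leq\pi/2\}$. Then $\E X=e$. Let $u=(\cos\varphi,\sin\varphi)$. If $|\varphi|\leq\pi/3$, then
\[
h_X(u)=1-\sin(\tfrac\pi6+\varphi)+\cos\varphi-\sin(\tfrac\pi6-\varphi)=1 .
\]
For the other values of $\varphi$, only one of the two arcs contributes, and it contributes at most $2\sin(\pi/6)=1$. So $X$ satisfies \eqref{eq:Kd}, and $K_2=2\pi/3$.
\end{proof}

\end{document}
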